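# The Memory Cost of Incremental Learning-to-Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental meta algorithm sees learning tasks one at a time and keeps only a summary of them. We determine how large this summary must be when the benchmark is Ridge Regression with the best trace-bounded linear representation. With $T$ tasks and $S$ bits of memory, the optimal excess transfer risk is $T^{-1/2}+S^{-1/2}$ for meta algorithms that return one representation. Storing the tasks that fit and discarding the others is therefore optimal. If the labels are noisy and the meta algorithm may return any learning algorithm, the optimal rate is $T^{-1}+S^{-2}$, and an average of two Ridge Regressions attains it. Both rates are tight up to factors polynomial in $\log T$ and in the other problem parameters, provided that the dimension and the trace bound are not too small. The lower bounds are unconditional. They show that the guarantee claimed by Denevi, Ciliberto, Stamos and Pontil (2018) is false, and that no method with comparable memory can satisfy it.

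## 1 INTRODUCTION

Learning-to-learn (LTL) uses data from past tasks to choose the algorithm that will be run on future ones [4]. A basic instance is linear feature learning, in which each task is solved by Ridge Regression and the tasks share a positive semidefinite (PSD) matrix, called the representation [16]. The same design is used in few-shot learning [5]. A representation is judged by its *transfer risk*, the expected error on a new task.

When tasks arrive over time, one would like to learn from each dataset and then discard it. Batch methods [1, 16] keep all datasets, and so does the sequential method of [2]. This raises the question of whether forgetting has a statistical price.

Denevi, Ciliberto, Stamos and Pontil [9] argued that it does not. They proposed a stochastic gradient method that stores only its current and averaged matrices, and they claimed that it matches the batch bound of Maurer [16]. Their proof relies on a convexity statement which is incorrect. Later incremental methods [6, 10, 11] minimize convex surrogates. Their bounds contain a term that vanishes only when the number of examples per task grows, so they do not give convergence to the best transfer risk. As for lower bounds, Chen, Papadimitriou and Peng [7] showed that memory must grow with the number of tasks if the learner has to remain accurate on every past task. In LTL past tasks are never tested, and that argument does not apply. Trade-offs between memory and sample size are known for correlation detection and related problems [8, 19] and for parities [14, 15, 17, 21]. To our knowledge, none was known for the transfer risk.

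The main contribution of this paper is to determine this trade-off. With $T$ tasks and $S$ bits of memory, the answer depends on what the meta algorithm may return.

| Output | Optimal excess transfer risk | Bits needed for excess risk $\epsilon$ |
|---|---|---|
| One representation | $T^{-1/2}+S^{-1/2}$ | $\epsilon^{-2}$ |
| Average of two Ridge Regressions | $T^{-1}+S^{-2}$ | $\epsilon^{-1/2}$ |
| Any learning algorithm | $T^{-1}+S^{-2}$ | $\epsilon^{-1/2}$ |

Sec. 5.2 states the regime in which the table holds and the factors it omits. A meta algorithm that returns one representation needs memory nearly linear in $T$ to reach the batch rate. With a second representation, memory $T^{1/4}$ is enough for that rate, and memory $\sqrt T$ gives the faster rate $1/T$. More general outputs bring no further gain.

The exponent of $S^{-2}$ comes from the fact that the training and test points of a task have the same distribution. Two representations that make similar test predictions must then have similar training residuals, up to a square root which is lost on rare inputs. Our algorithm uses this inequality, and our lower bound hides a hard problem in the rare inputs. We also use several known ideas: averaging two predictors [3], correcting a small sample by an accurate gradient [13], leverage score sampling [12], and the truncation method of [15, 17].

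Sec. 2 sets up the problem and Sec. 3 describes the algorithm. Sec. 4 gives its guarantee and the matching lower bound. Sec. 5 treats meta algorithms that return one representation and compares them with batch LTL. Sec. 6 lists open questions.

## 2 PROBLEM FORMULATION

Inputs lie in the unit ball of $\mathbb R^d$ and labels lie in $[-1,1]$. A *task* $\mu$ is a distribution on input-label pairs, and an *environment* $\rho$ is a distribution on tasks. An *episode* $W=(Z,x,y)$ is obtained by drawing $\mu\sim\rho$, a dataset $Z=(x_i,y_i)_{i=1}^n\sim\mu^n$ and a query point $(x,y)\sim\mu$. A learning algorithm is a measurable function $f(Z,x)$, and its transfer risk is
$$\mathcal E(f)=\mathbb E\,\big(y-f(Z,x)\big)^2 .$$
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

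### 2.1 Linear Feature Learning

Let $X$ be the matrix with rows $x_i/\sqrt n$ and $\mathbf y$ the vector with entries $y_i/\sqrt n$, so that $\|X\|,\|\mathbf y\|\le1$. For a PSD matrix $D$, put
$$M_D=I+XDX^\top,\qquad r_D=M_D^{-1}\mathbf y,\qquad A_D(Z)=DX^\top r_D .$$
The vector $A_D(Z)$ minimizes $\|\mathbf y-Xw\|^2+w^\top D^\dagger w$ over the range of $D$, and $r_D=\mathbf y-XA_D(Z)$ is its training residual. We write $f_D(Z,x)=\langle A_D(Z),x\rangle$ and $\mathcal E(D)=\mathcal E(f_D)$. As in [9], the benchmark is
$$\mathcal E_*=\min_{D\in\mathfrak D_\lambda}\mathcal E(D),\qquad \mathfrak D_\lambda=\{D\succeq0:\operatorname{tr}D\le1/\lambda\},$$
where $0<\lambda\le1$. The *excess transfer risk* of $f$ is $\mathcal E(f)-\mathcal E_*$.

**Remark 1 (Invariances).** Multiplying all inputs by $t$ and dividing $D$ by $t^2$ changes no prediction. For any $k>0$ we may therefore work with the constraints $\operatorname{tr}D\le k$ and $\|x\|^2\le1/(k\lambda)$. Moreover, if the labels are $\pm1$, the map $(x,y)\mapsto(yx,1)$ preserves $A_D(Z)$, $\|r_D\|$ and $\mathcal E(D)$. Our lower bounds for representations thus also hold for labels in $[0,1]$, the range used in [9].

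### 2.2 Learning to Learn with Bounded Memory

A *meta algorithm with $S$ bits* reads independent episodes $W_1,\dots,W_T$ once, in order. Its state $s_t\in\{0,1\}^S$ is an arbitrary randomized function of $t$, $s_{t-1}$ and $W_t$. Its output is a learning algorithm computed from $s_T$. There is no limit on computation.

The query point allows the transfer risk to be estimated without bias. Our lower bounds remain valid if the meta algorithm is shown the task $\mu_t$ itself.

Our algorithm needs the labels not to be exactly predictable.

**Assumption 1.** For some $\sigma\in(0,1]$, almost surely $\operatorname{Var}(y_1\mid x_1,\dots,x_n,x,y_2,\dots,y_n)\ge\sigma^2$.

This holds whenever every task has $\operatorname{Var}(y\mid x)\ge\sigma^2$. We do not assume that the tasks are linear or that they share an input distribution.

### 2.3 Connection with Convex Optimization

The method of [9] applies projected stochastic gradient descent to the empirical error $\mathcal L_Z(D)=\|r_D\|^2$. Proposition 1 of [9] asserts that $\mathcal L_Z$ is convex, on the ground that $A\mapsto A^{-2}$ is matrix convex. The following example shows that this is not so. It is stated up to a rescaling of the inputs, and we will reuse it in a lower bound.

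**Example 1.** Let $Z$ consist of the inputs $(2,5)$ and $(0,-1)$ with labels $1/2$ and $1$, and let $D=\begin{pmatrix}1&s\\ s&h\end{pmatrix}$. The formula for $\mathcal L_Z$ is smooth near $s=h=0$. At $h=0$,
$$M_D=\begin{pmatrix}3+10s&-s\\-s&1\end{pmatrix},\qquad \sqrt2\,r_D=\Big(\tfrac16-\tfrac29s+\tfrac{43}{54}s^2,\ \ 1+\tfrac16s-\tfrac29s^2\Big)+O(s^3).$$
Hence $\partial_s^2\mathcal L_Z=-11/108$ at $s=h=0$. By continuity, for small $h>0$ the function $\mathcal L_Z$ is strictly concave on the segment of PSD matrices $|s|\le\sqrt h$.

The example invalidates the proof in [9]. In Sec. 5 we show that the conclusion fails as well.

## 3 ONLINE LEARNING-TO-LEARN WITH TWO REPRESENTATIONS

Our meta algorithm works in epochs. In each epoch it fixes a *center* $D'\in\mathfrak D_\lambda$ and builds a summary from which every other representation can be compared with the center.

### 3.1 Comparing Two Representations

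For an episode $W$ and $D\in\mathfrak D_\lambda$, define
$$\tilde x=x-X^\top M_{D'}^{-1}XD'x,\qquad a_D=X(D-D')\tilde x,\qquad v(D)=\mathbb E\,(f_D-f_{D'})^2 .$$
The vector $a_D$ is linear in $D-D'$ and does not depend on the labels.

**Proposition 1 (Properties of $f_D$).** For all $D,D'\in\mathfrak D_\lambda$:

1. $f_D-f_{D'}=\langle a_D,r_D\rangle$, with $\|r_D\|\le1$ and $\|\tilde x\|\le2/\lambda$.
2. $|f_D|\le\frac12(x^\top Dx)^{1/2}$. The loss $(y-f_D)^2$ is at most $3/\lambda$ and is $6\lambda^{-3/2}$-Lipschitz in $D$ for the Frobenius norm.
3. Under Assumption 1, $\mathbb E\|a_D\|^2\le4n^2(\lambda\sigma)^{-2}\,v(D)$.
4. $\mathbb E\|r_D-r_{D'}\|^2\le2\sqrt{d\,v(D)}$.

By point 1, the difference $e(D)=\mathcal E(D)-\mathcal E(D')$ can be written as
$$e(D)=v(D)-2\,\mathbb E\big[(y-f_{D'})\langle a_D,r_{D'}\rangle\big]-2\,\mathbb E\big[(y-f_{D'})\langle a_D,r_D-r_{D'}\rangle\big].\tag{1}$$
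The middle term is linear in $D-D'$, so one running average estimates it for all $D$ at once. The other two terms are estimated from stored episodes. The first needs only constant relative accuracy. By points 3 and 4, the last can be estimated from $k$ suitably sampled episodes with error of order $v^{3/4}k^{-1/2}$. This error is at most a small multiple of $v$ plus a term of order $k^{-2}$, which explains the rate.

### 3.2 The Meta Algorithm

Let $Q_W$ be the PSD operator on symmetric matrices defined by $\langle\Delta,Q_W\Delta\rangle=\|X\Delta\tilde x\|^2$. Fix $\epsilon\in(0,1]$. Let $\mathcal N\subset\mathfrak D_\lambda$ be a net of Frobenius radius $\epsilon\lambda^{3/2}/6$, with $\log|\mathcal N|\le Cd^2\log(2/(\lambda\epsilon))$.

> **Algorithm 1** (Incremental LTL with two representations)
>
> **Input:** accuracy $\epsilon$, block length $N$.
>
> **Initialization:** any $D'\in\mathcal N$, and $G=3/\lambda$.
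>
> **While** $G>\epsilon$:
>
> 1. Read $N$ episodes and accumulate $\hat H=\epsilon\lambda^2I+\frac1N\sum Q_W$.
> 2. Read $N$ further episodes and accumulate $\hat\Gamma=\frac1N\sum(y-f_{D'})X^\top r_{D'}\tilde x^\top$. Store each of them independently with probability $p(W)=\min\{1,\sqrt\epsilon\,(1+\operatorname{tr}(\hat H^{-1}Q_W))\}$.
> 3. Let $\hat D$ minimize $\hat e(D)-\hat v(D)/25$ over $\mathcal N$.
> 4. If $\hat v(\hat D)\ge4G$, **return** $(f_{D'}+f_{\hat D})/2$. Otherwise set $D'=\hat D$, halve $G$ and erase the stored episodes.
>
> **Return** $f_{D'}$.

The estimates in step 3 follow Eq. (1):
$$\hat v(D)=\frac1N\sum_{\text{stored}}\frac{(f_D-f_{D'})^2}{p(W)},$$
$$\hat e(D)=\hat v(D)-2\langle\hat\Gamma,D-D'\rangle-\frac2N\sum_{\text{stored}}\frac{(y-f_{D'})\langle a_D,r_D-r_{D'}\rangle}{p(W)} .$$
All stored numbers are rounded to logarithmically many bits, as described in Appendix B. If an epoch tries to store more than $8d^2\sqrt\epsilon N$ episodes, the algorithm aborts and returns $f_{D'}$.

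## 4 THEORETICAL ANALYSIS

We first state the two results which together identify the rate $T^{-1}+S^{-2}$.

**Theorem 2 (Online LTL Bound).** Let Assumption 1 hold, let $\epsilon,\delta\in(0,1]$, and put
$$L=\frac{12n^2d}{(\lambda\sigma)^2},\qquad N=\Big\lceil\frac{Cd^2L^4}{\epsilon}\log\frac L{\epsilon\delta}\Big\rceil .$$
Algorithm 1 uses at most $\Lambda/\epsilon$ tasks and $\Lambda/\sqrt\epsilon$ bits, where $\Lambda$ is polynomial in $L$ and $\log(1/(\epsilon\delta))$. With probability at least $1-\delta$, its output $\hat f$ satisfies $\mathcal E(\hat f)-\mathcal E_*\le2\epsilon$.

In particular, the bound tends to zero with the number of tasks for every fixed $n$, including $n=1$.

**Theorem 3 (Lower Bound for Arbitrary Outputs).** Let $T\ge3$, $S\ge1$, $n\lambda\le1/300$ and $d\ge C\log(nT)$. For every meta algorithm with $S$ bits there is an environment, with labels $\pm1$ and satisfying Assumption 1 with $\sigma^2=1/(2n)$, in which
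$$\mathcal E(\hat f)-\mathcal E_*\ \ge\ \frac1{(n\log T)^{C}}\Big(\frac1T+\frac{T^{-C\sqrt{n\lambda}}}{S^2}\Big)$$
with probability at least $2/5$.

The remainder of this section derives both theorems from intermediate results, whose proofs are in the appendix.

### 4.1 Bounding the Estimation Error

Let $K=\lceil\log_2(3/(\lambda\epsilon))\rceil$, which bounds the number of epochs.

**Proposition 4 (Accuracy of the Summary).** In the setting of Thm. 2, an epoch uses at most $\Lambda/\sqrt\epsilon$ bits. For any center, with probability at least $1-\delta/K$ the epoch does not abort and, for all $D\in\mathcal N$,
$$|\hat e(D)-e(D)|\le\frac{v(D)+\epsilon}{50},\qquad|\hat v(D)-v(D)|\le\frac{v(D)+\epsilon}{50}.$$

**Proof of Thm. 2.** The algorithm reads at most $2KN$ tasks. Suppose that the event of Prop. 4 holds in every epoch, and put $\mathrm{gap}(D)=\mathcal E(D)-\min_{\mathcal N}\mathcal E$. We show that every epoch starts with $\mathrm{gap}(D')\le G$. For the first epoch this follows from Prop. 1(2).

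Within an epoch, $\hat e-\hat v/25$ differs from $e-v/25$ by at most $(v+\epsilon)/25$. Therefore
$$e-\frac{2v+\epsilon}{25}\ \le\ \hat e-\frac{\hat v}{25}\ \le\ e+\frac\epsilon{25}\qquad\text{on }\mathcal N .$$
Compare $\hat D$ with the minimizer of $\mathcal E$ on $\mathcal N$, and write $v=v(\hat D)$. Since $\epsilon<G$, we get
$$\mathrm{gap}(\hat D)\le\tfrac2{25}(v+G).$$
If $\hat v(\hat D)<4G$, then $v\le5G$. Hence $\mathrm{gap}(\hat D)\le G/2$, and the claim holds for the next epoch. If $\hat v(\hat D)\ge4G$, then $v\ge3G$, and the parallelogram identity gives
$$\mathcal E\Big(\frac{f_{D'}+f_{\hat D}}2\Big)-\min_{\mathcal N}\mathcal E=\frac{\mathrm{gap}(D')+\mathrm{gap}(\hat D)}2-\frac v4\le\Big(\frac16+\frac4{75}-\frac14\Big)v<0 .$$
If the loop ends without this happening, then $\mathrm{gap}(D')\le\epsilon$. Finally, $\min_{\mathcal N}\mathcal E\le\mathcal E_*+\epsilon$ by Prop. 1(2). ∎

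### 4.2 A Hard Stream

Let $m\ge2$ be even. For $\theta,z\in\{\pm1\}^m$, let $\theta z$ be their coordinatewise product, and put
$$\Sigma(z)=\sum_jz_j,\qquad g(z)=\cos\frac{\pi\Sigma(z)}4-\sin\frac{\pi\Sigma(z)}4 .$$
The function $g$ is a bent function in the sense of [18]. It is useful here because it correlates with the rational functions that occur in Ridge Regression. Below, $\mathbb E_z$ is the uniform average.

**Lemma 5 (Properties of $g$).** The function $g$ takes values $\pm1$ and has positive mean. The functions $z\mapsto g(\theta z)$, indexed by $\theta$, form an orthonormal basis. For $0<\omega\le1$ and $k\in\{1,2\}$,
$$\mathbb E_z\,\frac{g(z)}{(1+\omega^2\Sigma(z)^2)^k}\ \ge\ \kappa(\omega):=\frac{e^{-1/\omega}}{8\sqrt m}.$$

Let $P_\theta$ be the law of a pair $(z,b)$ in which $z$ is uniform, $b\in\{\pm1\}$, and
$$\mathbb E[b\mid z]=\gamma\,g(\theta z),\qquad\gamma=\frac1{6\sqrt{\min(S,T)}}.$$

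**Lemma 6 (Memory Bound for the Stream).** Let $m\ge8\log_2(100T)$. Suppose that an algorithm with $S$ bits reads $T$ independent samples from $P_\theta$ and returns a list of at most $2^{3m/4}$ sign vectors. Then, for some $\theta$, the list contains $\theta$ with probability at most $1/10$.

This problem is a variant of learning parity with noise. For that problem, [14] proved that $\Omega(m^2/\gamma)$ bits are needed, and [21] recently obtained the optimal bound $\Omega(m^2/\gamma^2)$. We claim no originality for Lemma 6, whose memory bound is weaker than that of [21]. We include a short direct proof of the list version that we need.

In both constructions we use, with $\lambda'=n\lambda$ or $\lambda'=\lambda$,
$$\omega=\min\Big\{1,\frac1{m\sqrt{3\lambda'}}\Big\},\qquad\kappa=\kappa(\omega)\ge\frac{e^{-1-m\sqrt{3\lambda'}}}{8\sqrt m}.\tag{2}$$
If $\lambda'\le1/300$ and $m$ exceeds an absolute constant, then
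$$\kappa^{-2}\le64e^2m\,e^{m/5}\le2^{m/3}.\tag{3}$$

### 4.3 Hiding the Stream in Rare Inputs

Take $\lambda'=n\lambda$ and rescale so that the trace bound is $2n$. We use coordinate vectors $e_0,e_*,e_1,\dots,e_m$, and regard $z$ and $\theta$ as vectors in the span of $e_1,\dots,e_m$. Put
$$\eta=\frac{\gamma\kappa}{36n},\qquad p=\frac{\eta^2}{8n^3m^2},\qquad x_z=e_*+\omega\sqrt m\,z .$$
These inputs are admissible, because $\|x_z\|^2\le1+1/(3n\lambda)\le1/(2n\lambda)$.

Given $(z,b)$, draw $\beta$ uniformly from $[-1,1]$ and form the following task with labels $\pm1$.

- With probability $1-p$, the input is $e_0$ and the label has mean $\beta$.
- With probability $p$, the input is $x_z$ and the label has mean $b\beta$. We call such a point *rare*.

Let $\rho_\theta$ be the environment obtained when $(z,b)\sim P_\theta$.

**Proposition 7 (Risks under Rare Inputs).** Each $\rho_\theta$ satisfies Assumption 1 with $\sigma^2=1/n$. There is a number $V$, independent of $\theta$, with the following properties.

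1. In every $\rho_\theta$ we have $\mathcal E_*\le V-\frac34p\eta^2$.
2. Every learning algorithm has transfer risk at least $V-4np\gamma\,2^{-3m/8}$ in all but at most $2^{3m/4}$ of the environments $\rho_\theta$.

**Proof of Thm. 3.** Choose an even $m\le C\log(nT)$ so large that Lemma 6 and Eq. (3) apply and $2^{-m/24}\le\gamma/(16\cdot36^2n^3)$. Then
$$4n\gamma\,2^{-3m/8}\le4n\gamma\kappa^22^{-m/24}\le\eta^2/4 .$$
By Prop. 7, any learning algorithm has excess transfer risk below $p\eta^2/2$ for at most $2^{3m/4}$ values of $\theta$.

Given a stream from $P_\theta$, turn each sample into a task as above and run the meta algorithm. At the end, return the list of those values of $\theta$ for its output. This procedure uses $S$ bits. By Lemma 6 there is $\theta$ for which, with probability at least $9/10$, the excess transfer risk is at least
$$\frac{p\eta^2}2=\frac{c\,\gamma^4\kappa^4}{n^7m^2}\ge\frac{T^{-C\sqrt{n\lambda}}}{(n\log T)^CS^2}.$$
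A two-point argument, given in Appendix D.2, yields another environment in which the excess transfer risk is at least $c/(nT)$ with probability at least $2/5$. We take the environment with the larger bound. ∎

## 5 ONLINE LTL VERSUS BATCH LTL

We now return to the setting of [9], in which the meta algorithm returns one representation.

### 5.1 Statistical Comparison

The batch method stores $k$ episodes and minimizes their average query loss over a net of $\mathfrak D_\lambda$. By Prop. 1(2), Hoeffding's inequality and a union bound, its excess transfer risk is at most
$$\frac C\lambda\sqrt{\frac{d^2\log(2k/\lambda)+\log(1/\delta)}k}\tag{4}$$
with probability at least $1-\delta$. Each episode can be stored in $O(nd\log(2ndk/\lambda))$ bits. Storing as many episodes as fit therefore gives the rate $\min(S,T)^{-1/2}$. The next result shows that the discarded tasks could not have improved this rate.

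**Theorem 8 (Lower Bound for One Representation).** Let $T\ge3$, $S\ge1$, $n\ge1$, $\lambda\le1/300$ and $d\ge C\log T$. For every meta algorithm with $S$ bits that returns $\hat D\in\mathfrak D_\lambda$, there is an environment in which
$$\mathcal E(\hat D)-\mathcal E_*\ \ge\ \frac{T^{-C\sqrt\lambda}}{(\log T)^C\sqrt{\min(S,T)}}$$
with probability at least $9/10$. If $\hat D$ may be any PSD matrix, the same holds with the right-hand side divided by $n$. In both cases the labels are $\pm1$ and Assumption 1 holds with $\sigma^2=1/2$.

The first bound does not depend on $n$. The proof uses concavity, as in Example 1, to build a transfer risk with $2^m$ minimizers of exactly equal value. The stream of Sec. 4.2 then breaks the tie.

**Proposition 9 (Breaking a Tie between Representations).** Let $m\ge C$ be even, $d>m$ and $\lambda\le1/300$, and define $\kappa$ by Eq. (2) with $\lambda'=\lambda$. Let either $\mathfrak D=\mathfrak D_\lambda$ and $\zeta=1$, or $\mathfrak D=\{D\succeq0\}$ and $\zeta=1/n$. There is a randomized map from pairs $(z,b)$ to tasks, with labels $\pm1$ and $\operatorname{Var}(y\mid x)\ge1/2$, for which the following holds. Every $D\in\mathfrak D$ has excess transfer risk at least $c\,\zeta\gamma\kappa^9m^{-26}$ in all but at most $2^{3m/4}$ of the environments induced by the laws $P_\theta$.

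**Proof of Thm. 8.** Choose an even $m\le C\log T$ for which Lemma 6 and Prop. 9 apply. Run the meta algorithm on tasks generated from the stream, and list the values of $\theta$ for which $\hat D$ has excess transfer risk below $c\,\zeta\gamma\kappa^9m^{-26}$. The list has at most $2^{3m/4}$ elements. Lemma 6 and Eq. (2) give the claim. ∎

### 5.2 Statistical Considerations

Suppose that
$$d\ge C\log(nT),\qquad1/\lambda\ge300\,n\log^2T,\qquad\sigma^2\le1/(2n).$$
Then the factors $T^{-C\sqrt\lambda}$ and $T^{-C\sqrt{n\lambda}}$ are bounded below by constants. Thms. 2, 3 and 8 and Eq. (4) establish the table of Sec. 1 over the environments that satisfy Assumption 1, up to factors polynomial in $n$, $d$, $1/\lambda$, $1/\sigma$ and $\log T$. For fixed $n$ and $\lambda$, the lower bounds lose a power of $T$ whose exponent tends to zero with $\lambda$.

Theorem 2 of [9] states that projected stochastic gradient descent on $\mathcal L_Z$, with step sizes $(\lambda\sqrt{2t})^{-1}$ and averaging, has excess transfer risk $O(\lambda^{-1}(n^{-1/2}+T^{-1/2}))$ at any fixed confidence level. Take $n=T$ and $1/\lambda=300\log^2T$ in Thm. 8. It follows that any method with this guarantee and with output in $\mathfrak D_\lambda$ needs $T/(\log T)^C$ bits. The method of [9] is defined over the real numbers, but exact arithmetic does not rescue it.

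**Corollary 10 (Failure of Projected Stochastic Gradient Descent).** Fix a sufficiently small $\lambda>0$. Let $T$ be large, $n=T$ and $d=\lceil C\log T\rceil$. For every initial point in $\mathfrak D_\lambda$, there is an environment with labels in $[0,1]$ in which Algorithm 1 of [9] has excess transfer risk at least $T^{-1/3}$ with probability at least $9/10$. Hence Theorem 2 of [9] is false.

**Proof.** The gradient of $\mathcal L_Z$ is $6$-Lipschitz for the Frobenius norm. This is Proposition 1(4) of [9], whose proof does not use convexity. The $t$-th update is therefore Lipschitz with constant $1+6/(\lambda\sqrt{2t})$, and the product of these constants is at most $e^{9\sqrt T/\lambda}$.

Round each iterate to a net of $\mathfrak D_\lambda$ of radius $e^{-11\sqrt T/\lambda}$. Keep the running sum to the same precision, and project the final average onto $\mathfrak D_\lambda$. This changes the output by $O(Te^{-2\sqrt T/\lambda})$ and uses $S=O(d^2\sqrt T/\lambda)$ bits. If $C\sqrt\lambda\le1/20$, Thm. 8 gives the rounded method an excess transfer risk of at least $T^{-3/10-o(1)}$. By Prop. 1(2), the same holds for the exact method. Remark 1 moves the labels into $[0,1]$. ∎

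The batch bound of [16] and the results of [6, 10, 11] on convex surrogates are not affected.

### 5.3 Computational Considerations

**Memory.** Algorithm 1 keeps $O(d^4)$ numbers and about a fraction $\sqrt\epsilon$ of the episodes of the current epoch. We have not tried to optimize the polynomial $\Lambda$.

**Time.** Each episode is processed in polynomial time. The search in step 3 runs at most $K$ times and takes time exponential in $d^2$. Thm. 2 is thus a statement about tasks and memory, and we do not claim that Algorithm 1 is computationally efficient.

## 6 CONCLUSION AND FUTURE WORK

We have determined how the memory needed by incremental linear feature learning grows with the target accuracy. It grows as $\epsilon^{-2}$ for one representation and as $\epsilon^{-1/2}$ for two, and no other kind of output needs less. Three questions remain open. The first is whether the rate $S^{-2}$ can be attained without Assumption 1. The second is how the trade-off changes when several passes over the tasks are allowed. The third is which natural conditions on the environment make logarithmic memory sufficient. Our hard environments use input distributions that vary from task to task, so a shared input distribution is a natural case to study.

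## REFERENCES

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[2] P. Alquier, T. T. Mai and M. Pontil. Regret bounds for lifelong learning. *AISTATS*, 2017.

[3] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[4] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 2000.

[5] L. Bertinetto, J. Henriques, P. Torr and A. Vedaldi. Meta-learning with differentiable closed-form solvers. *ICLR*, 2019.

[6] B. Bullins, E. Hazan, A. Kalai and R. Livni. Generalize across tasks: efficient algorithms for linear representation learning. *ALT*, 2019.

[7] X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

[8] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

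[9] G. Denevi, C. Ciliberto, D. Stamos and M. Pontil. Incremental learning-to-learn with statistical guarantees. arXiv:1803.08089, 2018.

[10] G. Denevi, M. Pontil and C. Ciliberto. Conditional meta-learning of linear representations. arXiv:2103.16277, 2021.

[11] G. Denevi, D. Stamos, C. Ciliberto and M. Pontil. Online-within-online meta-learning. *NeurIPS*, 2019.

[12] P. Drineas, M. Mahoney and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.

[13] R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[14] S. Garg, P. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

[15] S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[16] A. Maurer. Transfer bounds for linear feature learning. *Machine Learning*, 2009.

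[17] R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

[18] O. Rothaus. On "bent" functions. *Journal of Combinatorial Theory, Series A*, 1976.

[19] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[21] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

# APPENDIX

## A PROOF of Prop. 1

**1.** Since $M_D,M_{D'}\succeq I$, we have $\|r_D\|\le1$ and $\|\tilde x\|\le1+\|D'\|\le2/\lambda$. The resolvent identity gives $r_D-r_{D'}=-M_{D'}^{-1}X(D-D')X^\top r_D$. Hence
$$f_D-f_{D'}=x^\top(D-D')X^\top r_D+x^\top D'X^\top(r_D-r_{D'})=\tilde x^\top(D-D')X^\top r_D=\langle a_D,r_D\rangle .$$

**2.** The singular values of $D^{1/2}X^\top M_D^{-1}$ have the form $\sqrt t/(1+t)\le1/2$, which gives the bound on $f_D$. Thus $|y-f_D|\le\frac32\lambda^{-1/2}$. By point 1, $|f_D-f_{D'}|\le2\lambda^{-1}\|D-D'\|_F$. The two claims on the loss follow.

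**3.** Put $\alpha=M_D^{-1}a_D/\sqrt n$, which depends only on the inputs. By point 1, $f_D-f_{D'}=\sum_i\alpha_iy_i$. Condition on all inputs and on all training labels except $y_i$. Assumption 1 and exchangeability give $v(D)\ge\sigma^2\,\mathbb E\alpha_i^2$ for each $i$. Hence $\mathbb E\|\alpha\|^2\le n\,v(D)/\sigma^2$. The claim follows from $\|a_D\|\le\sqrt n\,\|M_D\|\,\|\alpha\|$ and $\|M_D\|\le2/\lambda$.

**4.** Let $w=A_D(Z)-A_{D'}(Z)$, and let $C_\mu$ be the second moment matrix of the inputs of $\mu$. Given $\mu$, the query is independent of $Z$, so $v(D)=\mathbb E\|C_\mu^{1/2}w\|^2$. The training inputs lie in the range of $C_\mu$ almost surely. Therefore
$$\|r_D-r_{D'}\|=\|Xw\|\le\|X(C_\mu^\dagger)^{1/2}\|_F\,\|C_\mu^{1/2}w\| .$$
The first factor has second moment $\mathbb E\operatorname{rank}C_\mu\le d$. By the Cauchy–Schwarz inequality, $\mathbb E\|r_D-r_{D'}\|\le\sqrt{d\,v(D)}$. We conclude with $\|r_D-r_{D'}\|\le2$. ∎

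## B PROOF of Prop. 4

### B.1 The Sampling Probabilities

We use the matrix Chernoff inequality [20]. If $Y_1,\dots,Y_N$ are i.i.d. PSD $k\times k$ matrices with mean $I$ and norm at most $B$, then their average lies between $I/2$ and $2I$ with probability at least $1-2ke^{-N/(8B)}$.

Let $H=\epsilon\lambda^2I+\mathbb EQ_W$. Since $Q_W\preceq4\lambda^{-2}I$, the inequality applies to $H^{-1/2}(\epsilon\lambda^2I+Q_W)H^{-1/2}$ with $k\le d^2$ and $B=L^2/\epsilon$. Allowing for a rounding error of norm $\epsilon\lambda^2/6$, we obtain
$$H/3\preceq\hat H\preceq3H$$
with probability at least $1-\delta/(3K)$. We condition on such an $\hat H$.

Put $\tau(W)=\operatorname{tr}(\hat H^{-1}Q_W)$. Then $\mathbb E\tau\le3d^2$ and $Q_W\preceq\tau(W)\hat H$. In particular, $\mathbb E\,p(W)\le4d^2\sqrt\epsilon$. By the scalar Chernoff inequality, the epoch aborts with probability at most $\delta/(3K)$.

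### B.2 Concentration

Fix $D\in\mathcal N$ and put $u=\sqrt{v(D)+\epsilon}$, so that $u\ge\sqrt\epsilon$. From Prop. 1 and $\|D-D'\|_F^2\le2/\lambda^2$ we get
$$|y-f_{D'}|\le L,\qquad\|a_D\|\le L,\qquad\mathbb E\|a_D\|^2\le\tfrac L3v(D),\qquad\mathbb E\|r_D-r_{D'}\|^2\le Lu .$$
We also have $\|a_D\|^2\le3\tau\,(\mathbb E\|a_D\|^2+2\epsilon)\le Lu^2\tau$. Since $1/p\le1+\epsilon^{-1/2}/(1+\tau)$, it follows that
$$\frac{\|a_D\|^2}p\le\|a_D\|^2+\frac{Lu^2}{\sqrt\epsilon},\qquad\frac{\|a_D\|}p\le L+\frac{\sqrt L\,u}{\sqrt\epsilon}.\tag{5}$$

Let $J\in\{0,1\}$ indicate whether an episode is stored, and define
$$\xi_1=\frac Jp(f_D-f_{D'})^2,\qquad\xi_2=(y-f_{D'})\langle a_D,r_{D'}\rangle,\qquad\xi_3=\frac Jp(y-f_{D'})\langle a_D,r_D-r_{D'}\rangle .$$
The estimates $\hat v(D)$ and $\hat e(D)$ are the averages of $N$ independent copies of $\xi_1$ and of $\xi_1-2\xi_2-2\xi_3$. They are unbiased by Eq. (1). Using Eq. (5) and $|f_D-f_{D'}|\le\|a_D\|$, we find
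$$\begin{aligned}
|\xi_1|&\le2L^2u^2/\epsilon, &\qquad \mathbb E\xi_1^2&\le(2L^2u^2/\epsilon)\,v(D),\\
|\xi_2|&\le L^2, & \mathbb E\xi_2^2&\le L^3u^2,\\
|\xi_3|&\le4L^2u/\sqrt\epsilon, & \mathbb E\xi_3^2&\le L^2\Big(4Lu^2+\frac{Lu^2}{\sqrt\epsilon}\,Lu\Big).
\end{aligned}$$
Because $u\ge\sqrt\epsilon$, all three variables satisfy $|\xi_i|\le4L^2u^2/\epsilon$ and $\mathbb E\xi_i^2\le5L^4u^4/\epsilon$. By Bernstein's inequality, each average is within $u^2/500$ of its mean, except with probability $2\exp(-cN\epsilon/L^4)$.

We take a union bound over $i$ and $D\in\mathcal N$. By the choice of $N$, with probability at least $1-\delta/(3K)$ both estimates have error at most $u^2/100$ for every $D\in\mathcal N$.

### B.3 Rounding and Memory

The state consists of $\hat H$, $\hat\Gamma$, the stored episodes with their weights $1/p(W)\le\epsilon^{-1/2}$, at most two points of $\mathcal N$, and counters. The probability $p(W)$ is computed from the stored $\hat H$ before $W$ is rounded.

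The estimates are obtained from the stored numbers by sums, products and inversion of matrices that are at least $I$. They are therefore Lipschitz in these numbers, with a constant polynomial in $L$ and $N$. Keeping $C\log(LN)$ bits per number changes them by at most $\epsilon/100$, and gives $\hat H$ the precision required in B.1. The total error is thus at most $u^2/50$. The memory used is
$$O\big((d^4+nd^3\sqrt\epsilon\,N)\log(LN)\big)\le\Lambda/\sqrt\epsilon .\qquad∎$$

## C THE HARD STREAM

### C.1 Proof of Lemma 5

Since $\Sigma(z)$ is even, $\pi\Sigma(z)/4$ is a multiple of $\pi/2$, and so $g(z)=\pm1$. Moreover,
$$g(z)=\operatorname{Re}\Big[(1+i)\prod_j\frac{1+iz_j}{\sqrt2}\Big]=2^{-m/2}\sum_{I\subseteq[m]}\operatorname{Re}\big[(1+i)i^{|I|}\big]\prod_{j\in I}z_j .$$
Every coefficient is $\pm2^{-m/2}$, and the constant coefficient is positive. Hence $\mathbb E_z\,g(\theta z)g(\theta'z)=2^{-m}\prod_j(1+\theta_j\theta'_j)$, which proves orthonormality.

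For $k\in\{1,2\}$ we have $(1+t^2)^{-k}=\int w_k(\xi)\cos(\xi t)\,d\xi$, where $w_1(\xi)=\frac12e^{-|\xi|}$ and $w_2(\xi)=\frac14(1+|\xi|)e^{-|\xi|}$. The sine part of $g$ is odd, and $\mathbb E_z\cos(t\Sigma)=\cos^mt$. Therefore
$$\mathbb E_z\,\frac{g(z)}{(1+\omega^2\Sigma^2)^k}=\int w_k(\xi)\cos^m(\omega\xi-\pi/4)\,d\xi .$$
The integrand is nonnegative because $m$ is even. Restrict the integral to $\omega\xi\in[\pi/4-m^{-1/2},\pi/4]$, which is an interval in $\xi$ of length at least $m^{-1/2}$. On it, $w_k\ge e^{-1/\omega}/4$, and the power of the cosine is at least $(1-\frac1{2m})^m\ge\frac12$. ∎

### C.2 Proof of Lemma 6

We bound the success probability for uniformly random $\theta$, so we may fix the coins of the algorithm. Put $B=2^{m/8}\ge100T$. In this proof, $\mathbb P_0$ and $\mathbb E_0$ refer to a stream of uniform pairs $(z_t,b_t)$. Norms and inner products of functions of $\theta$ refer to the uniform measure.

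Let $\phi_t(\theta)=b_t\,g(\theta z_t)$. The likelihood ratio of the $t$-th sample is $1+\gamma\phi_t(\theta)$. By Lemma 5, for any fixed function $h$,
$$\mathbb E_0\langle\phi_t,h\rangle^2=B^{-8}\|h\|^2 .\tag{6}$$

**Truncation.** We define nonnegative functions $\ell_t,\tilde\ell_t$ of $\theta$, determined by the state $s_t$, by $\ell_0=1$ and
$$\tilde\ell_t=\ell_t\,\mathbf 1\{\ell_t\le B\}\,\mathbf 1\{\|\ell_t\|\le2\},\qquad\ell_t=\mathbb E_0\big[\tilde\ell_{t-1}(1+\gamma\phi_t)\mid s_t\big].$$
Stop a run under $P_\theta$ at the first time at which $\ell_t(\theta)>B$ or $\|\ell_t\|>2$. By induction, the probability of reaching a given state at time $t$ without an earlier stop equals $\ell_t(\theta)$ times the $\mathbb P_0$-probability of that state. Averaging over $\theta$, the probability of stopping at time $k$ is at most
$$\mathbb E_0\big[\|\ell_k\|\,\mathbf 1\{\|\ell_k\|>2\}\big]+4/B .\tag{7}$$

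**The norm of $\ell_k$.** Put $\psi_t=\tilde\ell_{t-1}\phi_t$, so that $\|\psi_t\|\le2$. We have $\ell_t\le\mathbb E_0[\ell_{t-1}+\gamma\psi_t\mid s_t]$. The state $s_t$ is a function of $s_{t-1}$ and of a sample that is independent of the past. Induction therefore gives the pointwise bound
$$\ell_k\le1+\gamma\,\mathbb E_0\Big[\sum_{t\le k}\psi_t\ \Big|\ s_k\Big].\tag{8}$$
Let $\mathcal H$ be the set of possible values of $\ell_k/\|\ell_k\|$. It is a fixed set of at most $2^S$ nonnegative unit vectors. Let $\mathcal G$ be the event that both of the following hold.

- $|\langle\psi_t,\psi_{t'}\rangle|\le1/B$ for all $t'<t\le k$.
- For every $h\in\mathcal H$, the set $I_h=\{t\le k:|\langle\psi_t,h\rangle|>1/B\}$ has at most $S$ elements.

If $h$ is determined before time $t$ and $\|h\|\le2$, then $\|\tilde\ell_{t-1}h\|\le2B$. By Eq. (6) and Markov's inequality, $|\langle\psi_t,h\rangle|>1/B$ then has conditional probability at most $4B^{-4}$. Hence
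$$\mathbb P_0(\mathcal G^c)\le4T^2B^{-4}+2^S(4TB^{-4})^{S+1}\le8T^2B^{-4}.$$
On $\mathcal G$, every $h\in\mathcal H$ satisfies
$$\sum_{t\le k}\langle\psi_t,h\rangle\le\frac TB+\Big\|\sum_{t\in I_h}\psi_t\Big\|\le\frac TB+\sqrt{4|I_h|+|I_h|^2/B}\le3\sqrt{\min(S,T)}=\frac1{2\gamma}.$$
Outside $\mathcal G$, the sum is at most $2T$. Taking the inner product of Eq. (8) with $\ell_k/\|\ell_k\|$ gives
$$\|\ell_k\|\le\tfrac32+T\,\mathbb P_0(\mathcal G^c\mid s_k).$$
When $\|\ell_k\|>2$, this implies $\|\ell_k\|\le4T\,\mathbb P_0(\mathcal G^c\mid s_k)$. The first term of Eq. (7) is thus at most $32T^3B^{-4}$.

**Conclusion.** Summing over $k$, the run stops with probability at most $32(T/B)^4+4T/B<0.05$. Let $\mathcal C$ be the returned list. The probability that the run does not stop and $\theta\in\mathcal C$ is $\mathbb E_0\langle\tilde\ell_T,\mathbf 1_{\mathcal C}\rangle\le2\cdot2^{-m/8}\le0.02$. ∎

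## D LOWER BOUND for ARBITRARY OUTPUTS

### D.1 Proof of Prop. 7

We use a standard fact about the uniform prior. After $k$ labels with mean $\beta$, the posterior mean $\hat\beta$ is their sum divided by $k+2$, and
$$\mathbb E[(\beta-\hat\beta)\hat\beta]=0,\qquad\mathbb E[(\beta-\hat\beta)\beta]=\frac2{3(k+2)}.\tag{9}$$

**Noise.** Condition also on $(z,b)$. The labels $y_2,\dots,y_n$ then amount to $n-1$ labels with mean $\beta$. Hence $y_1$ has conditional variance at least $1-(\frac{n-1}{n+1})^2\ge\frac1n$. Removing $(z,b)$ from the conditioning preserves this lower bound.

**A baseline.** Let $\hat\beta$ be computed from the training points with input $e_0$. Let $f^0$ predict $\hat\beta$ at $e_0$ and $0$ at rare inputs. Let $\mathcal A$ be the event that at most one of the $n+1$ points is rare, and put
$$V=\mathbb E\big[(y-f^0)^2\,\mathbf 1_{\mathcal A}\big].$$
This number does not depend on the law of $(z,b)$.

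**Point 2.** Clipping to $[-1,1]$ cannot increase the risk, so let $|f|\le1$. Put
$$h(z,b)=\mathbb E\big[(y-f)^2\mathbf 1_{\mathcal A}\mid z,b\big],\qquad\bar h(z)=\tfrac12\big(h(z,1)-h(z,-1)\big).$$
Episodes with no rare point do not contribute to $\bar h$, so $|\bar h|\le2(n+1)p\le4np$. In $\rho_\theta$ we have
$$\mathcal E(f)\ge\mathbb E_0h+\gamma\,\mathbb E_z[g(\theta z)\bar h(z)],$$
where $\mathbb E_0$ refers to uniform $(z,b)$.

Under this uniform law, a single rare label is uniform and independent of the rest of the episode. On $\mathcal A$, which is determined by the inputs, $f^0$ is therefore the conditional mean of $y$. Hence $\mathbb E_0h\ge V$. By Lemma 5 and Parseval's identity, $|\mathbb E_z[g(\theta z)\bar h(z)]|$ exceeds $4np\,2^{-3m/8}$ for at most $2^{3m/4}$ values of $\theta$.

**Point 1.** Consider the representation
$$D_\theta=n\Big(\tfrac12(e_0+\eta e_*)(e_0+\eta e_*)^\top+\tfrac1m\theta\theta^\top\Big),$$
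whose trace is at most $2n$. Ridge Regression with $D_\theta$ chooses $w=\beta'(e_0+\eta e_*)+\beta''\theta/\sqrt m$ to minimize
$$\sum_i(y_i-\langle w,x_i\rangle)^2+2\beta'^2+\beta''^2 .$$
It predicts $\beta'$ at $e_0$ and $\eta\beta'+\omega\Sigma(\theta z)\beta''$ at $x_z$. We compare it with $f^0$ in four cases. Put $p_1=p(1-p)^n\ge p/2$.

*No point is rare.* The two predictions coincide.

*Only the query is rare.* This has probability $p_1$, and the prediction is $\eta\hat\beta$. We have $\mathbb E[\hat\beta y]=\gamma\,\mathbb E[\hat\beta^2]\,\mathbb E_zg\ge0$. The expected loss thus exceeds that of $f^0$ by at most $\eta^2$.

*Only one training point is rare.* This has probability $np_1$. Let $y'$ be the label of that point. Minimizing over $\beta''$ turns its squared error, together with $\beta''^2$, into $(y'-\eta\beta')^2/(1+\omega^2\Sigma(\theta z)^2)$. Minimizing over $\beta'$ then gives
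$$\beta'-\hat\beta=\eta\,\chi(z)\,(y'-\eta\hat\beta),\qquad\chi(z)=\frac1{(n+1)(1+\omega^2\Sigma(\theta z)^2)+\eta^2}.$$
By Eq. (9) with $k=n-1$, the expected loss exceeds that of $f^0$ by
$$\mathbb E(\beta'-\hat\beta)^2-2\,\mathbb E[(\beta-\hat\beta)(\beta'-\hat\beta)]\le\frac{4\eta^2}{(n+1)^2}-\frac{4\eta\gamma}{3(n+1)}\,\mathbb E_z[g(\theta z)\chi(z)].$$
We can write $1/\chi=(n+1+\eta^2)(1+\omega'^2\Sigma(\theta z)^2)$ with $\omega'\le\omega$ and $1/\omega'\le(1+\eta^2)/\omega$. Since $1/\omega\le m$ and $\eta^2\le1/(64m)$, we have $\kappa(\omega')\ge\kappa/2$. Lemma 5 gives $\mathbb E_z[g(\theta z)\chi(z)]\ge\kappa/(2(n+2))$. The difference in expected loss is therefore at most
$$\frac{\eta^2}n-\frac{\eta\gamma\kappa}{9n^2}=-\frac{3\eta^2}n .$$

*At least two points are rare.* This has probability at most $n^2p^2$. For all inputs, $x^\top D_\theta x\le n(1+m^2)$. By Prop. 1(2), the loss is at most $2nm^2$.

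Adding the four cases, we obtain
$$\mathcal E(D_\theta)\le V-2p_1\eta^2+2n^3m^2p^2\le V-p\eta^2+\tfrac14p\eta^2 .\qquad∎$$

### D.2 The Term $1/T$

For $q\in[0,1/2]$, let $\nu(x,q)$ be the task whose input is always $x$ and whose label is $\pm1$ with mean $\sqrt q$. Put $t=x^\top Dx$ and $\varsigma(t)=t/(1+t)$. On this task, Ridge Regression predicts $\varsigma(t)$ times the average training label. Its risk is
$$R_q(t)=1-2q\,\varsigma(t)+\Big(q+\frac{1-q}n\Big)\varsigma(t)^2\in[0,2].\tag{10}$$
This is a quadratic in $\varsigma(t)$, and it is minimized at $t=nq/(1-q)$.

Fix a unit vector $x$, and put $q=1/(n+1)$ and $p'=1/(10T)$. Consider two environments, each of which returns $\nu(0,0)$ with probability $1-p'$. Otherwise, the first returns $\nu(x,0)$ and the second returns $\nu(x,q)$. By Eq. (10), $\mathcal E_*=1$ in the first and $\mathcal E_*=1-p'q/2$ in the second.

For a learning algorithm $f$, let $\varphi^2$ be the second moment of its prediction on $\nu(x,0)$. In the first environment, its excess transfer risk is at least $p'\varphi^2$. The likelihood ratio between datasets from $\nu(x,q)$ and from $\nu(x,0)$ has second moment $(1+q)^n\le4$. The mean prediction on $\nu(x,q)$ is therefore at most $2\varphi$. In the second environment, the excess transfer risk is thus at least $p'(q/2-4\sqrt q\,\varphi)$. Comparing $\varphi$ with $\sqrt q/16$ shows that one of the two bounds is at least $p'q/256$.

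With probability at least $9/10$, all $T$ tasks equal $\nu(0,0)$. Given this event, the output has the same law in both environments. In one of them, the excess transfer risk is therefore at least $c/(nT)$ with probability at least $9/20$. ∎

## E PROOF of Prop. 9

We use coordinates $0,1,\dots,m$. Any further coordinates of the inputs are zero and play no role. By Remark 1, it suffices to treat the following two cases, with inputs satisfying $\|x\|^2\le1/(3\lambda)$. Note that $1/(3\lambda)\ge100$.

- **Case I.** $\mathfrak D$ is the PSD cone, the benchmark has trace at most $3$, and $\zeta=1/n$.
- **Case II.** $\mathfrak D$ and the benchmark set both equal $\{D\succeq0:\operatorname{tr}D\le2\}$, $\zeta=1$, and $n$ is at least an absolute constant $n_0\ge3$.

For $n<n_0$, the statement with $\zeta=1$ follows from Case I.

Let $D_1=ww^\top$ with $w=(1,m^{-1/2},\dots,m^{-1/2})$. Its diagonal entries are $h_0=1$ and $h_j=1/m$ for $j\ge1$, and its trace is $2$. Write $D^\theta=\operatorname{diag}(1,\theta)\,D\operatorname{diag}(1,\theta)$. We call a function *invariant* if it is unchanged by every map $D\mapsto D^\theta$.

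### E.1 Two Auxiliary Environments

**Lemma 11.** In both cases there are two environments, with labels $\pm1$ and $\operatorname{Var}(y\mid x)\ge1/2$, whose transfer risks $F_1,F_2$ are invariant and satisfy the following for all $D,D'\in\mathfrak D$.

1. $F_1(D)-F_1(D_1)\ge c\zeta m^{-1}\min\{1,\max_j|D_{jj}-h_j|^2\}$.
2. $|F_2(D)-F_2(D')|\le C\zeta\min\{1,\|D-D'\|\}$.
3. If $D_{jj}=h_j$ for all $j$, then $F_2(D)-F_2(D_1)\ge c\zeta m^{-1}\sum_{j\ge1}(1/m-D_{0j}^2)$.

**Proof.** We use the tasks $\nu(x,q)$ and their risks from Eq. (10).

*First environment, Case I.* Choose $j$ uniformly and return $\nu(e_j,h_j/(n+h_j))$. The risk on this task is minimized at $D_{jj}=h_j$, and it exceeds the minimum by at least $(\varsigma(D_{jj})-\varsigma(h_j))^2/n$. Point 1 follows from $|\varsigma(t)-\varsigma(h_j)|\ge\min\{1,|t-h_j|\}/6$.

*First environment, Case II.* For $n\ge3$, differentiating Eq. (10) gives $\frac1{108}\le-R'_{1/2}\le2$ and $R''_{1/2}\ge\frac1{81}$ on $[0,2]$. Return $\nu(e_j,1/2)$ with probability proportional to $1/|R'_{1/2}(h_j)|$. Each probability is at least $c/m$. In the Taylor expansion of $F_1$ at $D_1$, the linear term is a positive multiple of $2-\operatorname{tr}D\ge0$. The remainder gives point 1.

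*Second environment.* Choose $j\in\{1,\dots,m\}$ and a sign uniformly. In Case I, return $\nu(e_0\pm e_j,0)$. In Case II, return the task with two equally likely inputs $2e_0\pm5e_j$ and $\mp e_j$, whose labels have means $1/4$ and $1/2$. In both cases the risk is a function $\Phi$ of the block
$$\begin{pmatrix}D_{00}&s\\ s&D_{jj}\end{pmatrix},\qquad s=\pm D_{0j}.$$
We claim that $\Phi$ has oscillation and Lipschitz constant at most $C\zeta$. We also claim that, for $m\ge C$,
$$\partial_s^2\Phi\le-c\zeta\qquad\text{when }D_{00}=1,\ D_{jj}=1/m,\ |s|\le m^{-1/2}.\tag{11}$$

In Case I, $\Phi=1+\varsigma(D_{00}+D_{jj}+2s)^2/n$. The claims follow because $\varsigma^2$ is bounded and Lipschitz and $(\varsigma^2)''(1)=-1/8$.

In Case II, let $E$ be the block. Ridge Regression returns $(I+EX^\top X)^{-1}EX^\top\mathbf y$, and the matrix being inverted has determinant at least $1$. The risk of this vector is therefore a smooth function of $(E,X^\top X,X^\top\mathbf y)$ near a compact set that does not depend on $n$. This gives the first claim. By the law of large numbers, as $n\to\infty$ the function $\Phi$ and its second derivatives converge uniformly to their values at the population moments. The limit is a constant plus $\mathcal L_Z(E)/4$, where $Z$ is the dataset of Example 1. That example and continuity give Eq. (11) for $n\ge n_0$ and $m\ge C$.

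The first claim gives point 2. By Eq. (11), the function $\frac12(\Phi(s)+\Phi(-s))+c\zeta s^2/2$ is even and concave on $[-m^{-1/2},m^{-1/2}]$. It is thus smallest at the endpoints. Averaging over $j$ gives point 3. ∎

### E.2 Adding the Stream

Put $x_z=(0,\omega\sqrt m\,z)$, so that $\|x_z\|^2\le\min\{m^2,1/(3\lambda)\}$. The *probe* associated with $(z,b)$ is the task $\nu(x_z,0)$ if $b=1$ and $\nu(x_z,1/2)$ if $b=-1$. By Eq. (10),
$$R_0(t)-R_{1/2}(t)=\tfrac12\Big(1+\frac1n-\psi(t)\Big),\qquad\psi(t)=\frac2n\,\frac1{1+t}+\Big(1-\frac1n\Big)\frac1{(1+t)^2}.$$
Under $P_\theta$, the expected risk on a probe is therefore $F_3(D)-\frac\gamma4\Psi_\theta(D)$ plus a constant, where
$$F_3(D)=\tfrac12\,\mathbb E_z\,(R_0+R_{1/2})(x_z^\top Dx_z),\qquad\Psi_\theta(D)=\mathbb E_z\big[g(\theta z)\,\psi(x_z^\top Dx_z)\big].$$
The function $F_3$ is invariant and takes values in $[0,2]$.

Let $\mathbf 1$ be the all-ones sign vector. We have $0\le\psi\le2$ and $x_z^\top D_1x_z=\omega^2\Sigma(z)^2$. Lemma 5 and a change of variables give
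$$\sum_\theta\Psi_\theta(D)^2\le4,\qquad\Psi_{\mathbf 1}(D_1)\ge\kappa,\qquad\Psi_\theta(D^\theta)=\Psi_{\mathbf 1}(D).\tag{12}$$
Since $|\psi'|\le2$, the function $\Psi_{\mathbf 1}$ is $2m^2$-Lipschitz for the operator norm.

Let $\alpha=c_0\kappa^4m^{-13}$, where $c_0$ is a small absolute constant. Given $(z,b)$, we return a task from the first environment of Lemma 11, a task from the second, or the probe, with probabilities proportional to $1$, $\alpha$ and $\zeta\alpha^2$. Up to an additive constant, the resulting transfer risk is
$$\mathcal E(D)=\frac{F(D)-\frac14\zeta\alpha^2\gamma\,\Psi_\theta(D)}{1+\alpha+\zeta\alpha^2},\qquad F=F_1+\alpha F_2+\zeta\alpha^2F_3 .\tag{13}$$

### E.3 Locating a Minimizer of $F$

Let $D\in\mathfrak D$ satisfy $F(D)\le F(D_1)$. Lemma 11(2) gives $F_1(D)-F_1(D_1)\le C\zeta\alpha$. By Lemma 11(1), for every $j$,
$$|D_{jj}/h_j-1|\le\eta:=Cm^{3/2}\alpha^{1/2}\le1/2 .$$
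In particular, $\operatorname{tr}D\le3$. This sublevel set is thus compact, so $F$ has a minimizer $D_\circ$ on $\mathfrak D$, and $D_\circ$ belongs to the benchmark set. By invariance, we may assume that $(D_\circ)_{0j}\ge0$ for all $j$.

Rescale the rows and columns of $D_\circ$ to obtain $\bar D\in\mathfrak D$ with diagonal $(h_j)$. Then $\|\bar D-D_\circ\|\le C\eta$. Since $F_1(D_\circ)\ge F_1(D_1)$, we have $F_2(D_\circ)-F_2(D_1)\le2\zeta\alpha$. Points 2 and 3 of Lemma 11 now give
$$\sum_{j\ge1}\big(1/m-\bar D_{0j}^2\big)\le Cm\eta .$$
Write $\bar D$ as the Gram matrix of $u_0,u_1/\sqrt m,\dots,u_m/\sqrt m$, where the $u_j$ are unit vectors. As $\langle u_0,u_j\rangle=\sqrt m\,\bar D_{0j}\in[0,1]$, we have
$$\frac1m\sum_{j\ge1}\|u_j-u_0\|^2\le\frac2m\sum_{j\ge1}\big(1-\langle u_0,u_j\rangle^2\big)\le Cm\eta .$$
Replacing every $u_j$ by $u_0$ turns $\bar D$ into $D_1$. Hence $\|\bar D-D_1\|\le C\sqrt{m\eta}$, and so $\|D_\circ-D_1\|\le Cm^{5/4}\alpha^{1/4}$. For small $c_0$, it follows that
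$$\Psi_{\mathbf 1}(D_\circ)\ge\kappa-Cm^{13/4}\alpha^{1/4}\ge\kappa/2 .$$

### E.4 Conclusion

For every $\theta$, the matrix $D_\circ^\theta$ lies in the benchmark set, minimizes $F$ over $\mathfrak D$, and satisfies $\Psi_\theta(D_\circ^\theta)\ge\kappa/2$.

Fix $D\in\mathfrak D$. By Eqs. (12) and (3), the inequality $\Psi_\theta(D)>\kappa/4$ holds for at most $64\kappa^{-2}\le2^{3m/4}$ values of $\theta$. For every other $\theta$, Eq. (13) gives
$$\mathcal E(D)-\mathcal E_*\ge\mathcal E(D)-\mathcal E(D_\circ^\theta)\ge\frac{\zeta\alpha^2\gamma\kappa}{48}=c\,\zeta\gamma\kappa^9m^{-26}.\qquad∎$$
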